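# Telling the Spoon from the Fork: How Many Instances Must Be Drawn from Each Bag?

Claude

*Autonomous unpublished manuscript*

## Abstract

When bags in multiple-instance learning are distributions, one instance per bag suffices to learn an instance concept, provided that every negative instance occurs in negative bags. We ask how many instances are needed when some negative instances occur only in positive bags. Suppose that positive instances make up a fraction at least $\rho$ of every positive bag, and that every wrong concept not exposed by the negative bags is absent from a fraction at least $\alpha$ of the positive ones. We show that $m$ instances per bag suffice for all classes of finite VC dimension if and only if
$$m>\operatorname{artanh}\sqrt{1-\alpha}\,\big/\operatorname{artanh}\sqrt{\rho}.$$
This threshold has order $\rho^{-1/2}$, whereas max pooling and all other monotone pooling losses need order $\rho^{-1}$. Between these two scales, we determine the optimal number of bags, including the constant in its exponent.

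## Introduction

In multiple-instance (MI) learning, labels are attached to *bags* of instances, and a bag is positive when it contains a positive instance. Doran and Ray (2014) model a bag as a probability distribution from which instances are sampled. They prove that instance concepts are learnable from a single draw per bag if every negative instance has probability at least $\gamma$ of carrying a negative bag label. They motivate this condition with images of spoons: if forks and spoons always occur together, no learner can tell which is the object of interest.

Now suppose that forks occur only with spoons, but that half of the spoon images have no fork. Then $\gamma=0$, yet the target is unambiguous, since only the spoon is present in every positive bag. A single draw per bag need not reveal this, because forks and spoons may be equally frequent overall. Modeling bags as distributions therefore raises a question that does not arise for fully observed bags: *how many instances must be drawn from each bag to tell the spoon from the fork?*

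If spoons make up a fraction $\rho$ of a positive bag, the natural guess is about $1/\rho$, so that a typical sample contains a spoon. We show that this guess is correct for monotone pooling losses but that the true threshold has order $1/\sqrt\rho$, and we find it exactly. For $\rho=0.01$ in the example above, monotone pooling requires 69 instances per bag, while 9 are necessary and sufficient. For $\rho=10^{-4}$ the numbers are 6932 and 89. Learning is thus possible even when almost all samples from positive bags contain no positive instance.

Smaller samples must be paid for with more bags, and our second result gives the price. Just above the threshold, the optimal number of bags is $4^{(1+o(1))m}$. For $\rho^{-1/2}\ll m\ll\rho^{-1}$, its logarithm is asymptotic to $\operatorname{artanh}^2(\sqrt{1-\alpha})/(m\rho)$. Finally, we show that the threshold is specific to instance concepts: bag labels can be learned from one draw per training bag even when $\gamma=0$. All of our results concern the amount of data needed, and not running time.

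## Bags as Distributions

Let $\mathcal F$ be a class of concepts $h:\mathcal X\to\{0,1\}$ with VC dimension $d\ge1$, satisfying the usual measurability conditions. A bag $B$ is a distribution over $\mathcal X$, and we write $B(h)=\Pr(h(x)=1\mid B)$. A generative process consists of a distribution over bags, a bag-labeling function $F$, and a target $f\in\mathcal F$. For each of $n$ independent bags $B_i$, the learner observes the label $Y_i=F(B_i)$ and $m$ independent draws $x_{i1},\dots,x_{im}$ from $B_i$.

Let $B$ be a random bag, $Y$ its label, and $x$ one draw from it. The goal is to make $\operatorname{err}(h)=\Pr(h(x)\ne f(x))$ small. We also use
$$
\begin{aligned}
\operatorname{fp}(h)&=\Pr(h(x)=1,\ f(x)=0),\\
\operatorname{leak}(h)&=\Pr(h(x)=1,\ Y=0),\\
\operatorname{miss}(h)&=\Pr(B(h)=0\mid Y=1),
\end{aligned}
$$
with $\operatorname{miss}(h)=0$ if there are no positive bags. Leaking into negative bags and missing positive bags are the two ways in which a concept can violate the MI assumption.

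**Definition 1** (MI-GEN\*). *For $\alpha,\rho\in(0,1)$ and $\gamma\in(0,1]$, the set $\text{MI-GEN}^*(\mathcal F,\gamma,\alpha,\rho)$ consists of the processes such that:*

1. *$B(f)=0$ whenever $F(B)=0$;*
2. *$B(f)\ge\rho$ whenever $F(B)=1$;*
3. *every $h\in\mathcal F$ satisfies $\operatorname{leak}(h)\ge\gamma\operatorname{fp}(h)$ or $\operatorname{miss}(h)\ge\alpha$.*

Condition 2 is taken from Doran and Ray (2016), where $\rho$ is called $\pi$. The original condition on negative instances implies the first alternative of Condition 3 for every $h$. The second alternative admits forks.

## Learning Accurate Instance Concepts

**Definition 2** (Learning from $m$ draws). *$\mathcal F$ is learnable from $m$ draws per bag at $(\alpha,\rho)$ if, for all $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,1)$, there are a number of bags $n$ and an algorithm that achieves $\operatorname{err}\le\epsilon$ with probability at least $1-\delta$ on every process in $\text{MI-GEN}^*(\mathcal F,\gamma,\alpha,\rho)$. The algorithm knows the parameters, may be randomized, and may output a hypothesis outside $\mathcal F$.*

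Define
$$
\alpha_k=\operatorname{sech}^2\!\big(k\operatorname{artanh}\sqrt\rho\big),\qquad
m_*=\frac{\operatorname{artanh}\sqrt{1-\alpha}}{\operatorname{artanh}\sqrt\rho}.
$$
Then $\alpha_k<\alpha$ exactly when $k>m_*$.

Let $N_i(h)=\sum_j h(x_{ij})$, and charge a positive bag the *pooling loss* $a_{N_i(h)}$ for some real weights $a_0,\dots,a_m$. If $B_i(h)=p$, the expected loss is $\sum_j a_jb_j(p)$, where $b_j(p)=\binom mj p^j(1-p)^{m-j}$. The $b_j$ form a basis for the polynomials of degree at most $m$, so any such polynomial can be the expected loss.

We want a nonnegative polynomial that equals one at zero and is small on $[\rho,1]$. With $T_k$ the Chebyshev polynomial, take
$$
q_k(p)=\frac{1+T_k(\ell(p))}{1+T_k(\ell(0))},\qquad \ell(p)=\frac{1+\rho-2p}{1-\rho}.
$$
Since $\ell(0)=\cosh(2\operatorname{artanh}\sqrt\rho)$, the denominator equals $2/\alpha_k$. The map $\ell$ sends $[\rho,1]$ onto $[-1,1]$, and $T_k$ increases on $[1,\infty)$. Hence
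$$
q_k(0)=1,\qquad 0\le q_k\le1\text{ on }[0,1],\qquad q_k\le\alpha_k\text{ on }[\rho,1].\tag{1}
$$

For $k=m=2$ the weights are $(1,-\lambda,\lambda^2)$, where $\lambda=(1-\rho)/(1+\rho)$. A second detection in the same bag thus counts *against* a concept. Intuitively, a fork that is as frequent as the spoon but present in fewer bags must occur in clumps.

We use the following standard bound (Shalev-Shwartz and Ben-David 2014, Chapter 26). If a family of $[-1,1]$-valued functions produces at most $G$ value vectors on any $n$ examples, then with probability $1-\delta$ all of its empirical means are within
$$
O\Big(\sqrt{(\log G+\log(2/\delta))/n}\Big)\tag{2}
$$
of their expectations.

**Theorem 1.** *If $m>m_*$, every class of finite VC dimension is learnable from $m$ draws per bag. Specifically, let $k$ be an integer with $m_*<k\le m$, write $q_k=\sum_ja_jb_j$, and set*
$$
A=\max_j|a_j|,\qquad \Delta=\frac{\alpha-\alpha_k}2,\qquad M=\frac1{\gamma\epsilon}+\Big(\frac A{\epsilon\Delta}\Big)^2 .
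$$
*Then $O\big(M(d\log(mM)+\log\frac2\delta)\big)$ bags suffice. For finite $\mathcal F$, the term $d\log(mM)$ can be replaced by $\log|\mathcal F|$.*

*Proof.* Note that $A\ge a_0=1$. Define
$$Z_i(h)=\frac{Y_i\,\big(a_{N_i(h)}-\alpha_k-\Delta\big)}{2A}\in[-1,1].$$
Say that $h\in\mathcal F$ *passes* if $\sum_iZ_i(h)\le0$ and $h(x_{i1})=0$ for every negative bag $i$. Output a passing concept $\hat h$ that maximizes $\sum_ih(x_{i1})$. If no concept passes, output the constant zero.

Let $\zeta=\epsilon\Delta/(4A)\le\epsilon/8$. By Sauer's lemma, $\mathcal F$ labels the sampled instances in at most $(nm+1)^d$ ways. For the stated $n$, the following therefore hold together with probability $1-\delta$:

- By (2), the empirical means of $Z_i(h)$ and $h(x_{i1})$ are within $\zeta$ of their expectations for all $h\in\mathcal F$.
- By the $\epsilon$-net theorem (Blumer et al. 1989), applied to the events $\{Y=0,\ h(x)=1\}$, every passing concept has $\operatorname{leak}(h)\le\gamma\epsilon/4$.

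For finite classes, union bounds give both statements.

If $\Pr(Y=1)\le\epsilon/2$, Condition 1 gives $\operatorname{err}(\hat h)\le\Pr(Y=1)+\operatorname{leak}(\hat h)\le\epsilon$.

Otherwise, Condition 2 and (1) give $\mathrm E\,Z_i(f)\le-\Delta\Pr(Y=1)/(2A)<-\zeta$, so $f$ passes. If $\operatorname{miss}(h)\ge\alpha$, then (1) gives $\mathrm E[q_k(B(h))\mid Y=1]\ge\alpha$. Hence $\mathrm E\,Z_i(h)>\zeta$, and $h$ does not pass. Thus $\operatorname{miss}(\hat h)<\alpha$, and Condition 3 yields $\operatorname{fp}(\hat h)\le\epsilon/4$. The choice of $\hat h$ ensures that $\Pr(\hat h(x)=1)\ge\Pr(f(x)=1)-2\zeta$. Therefore
$$
\operatorname{err}(\hat h)=2\operatorname{fp}(\hat h)+\Pr(f(x)=1)-\Pr(\hat h(x)=1)\le\epsilon/2+2\zeta\le\epsilon.\qquad\square
$$

## A Matching Lower Bound

**Definition 3** (Fork). *$\mathcal F$ has a fork if there are instances $x_{00},x_{10},x_{01},x_{11}$ and concepts $h_1,h_2\in\mathcal F$ such that $h_1(x_{st})=s$ and $h_2(x_{st})=t$, and every concept in $\mathcal F$ that is positive on both $x_{10}$ and $x_{01}$ is positive on $x_{00}$.*

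Axis-parallel rectangles and halfplanes in $\mathbb R^2$ have forks: take the points $(0,0),(1,-1),(-1,1),(1,1)$ in this order, and use convexity. The two-element class $\{h_1,h_2\}$ also has one.

Given distributions $U$ on $[\rho,1]$ and $V$ on $[0,1]$, we define two processes $P_1$ and $P_2$. In each, with probability $1/2$ the bag is negative and is the point mass at $x_{00}$. Otherwise it is positive and is the law of $x_{st}$, where $s$ and $t$ are independent bits with means $p_1$ and $p_2$.

- In $P_1$, the target is $h_1$ and $(p_1,p_2)\sim U\times V$.
- In $P_2$, the target is $h_2$ and $(p_1,p_2)\sim V\times U$.

Write $U[j]=\int b_j\,dU$ and $H^2(U,V)=\sum_{j=0}^m\big(\sqrt{U[j]}-\sqrt{V[j]}\big)^2$.

**Lemma 1.** *If $V(\{0\})\ge\alpha$ and $\gamma\le1/2$, both processes belong to $\text{MI-GEN}^*(\mathcal F,\gamma,\alpha,\rho)$. Suppose also that $U$ and $V$ have the same mean $u$, and that $\epsilon<u(1-u)/2$. Then an algorithm that achieves error $\epsilon$ with probability $3/4$ under both processes must have $nH^2(U,V)\ge1/4$.*

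*Proof.* By symmetry, consider $P_1$. Conditions 1 and 2 are immediate. For Condition 3, if $h(x_{00})=1$ then $\operatorname{leak}(h)=1/2\ge\gamma\operatorname{fp}(h)$. If $h(x_{00})=h(x_{01})=0$, then $\operatorname{fp}(h)=0$. In the remaining case, Definition 3 forces $h(x_{10})=0$. Then $B(h)\le p_2$ on positive bags, so $\operatorname{miss}(h)\ge\alpha$.

Under both processes, $x_{10}$ and $x_{01}$ each have probability $u(1-u)/2$, and the two targets disagree on both. No hypothesis therefore has error at most $\epsilon$ under both processes. The two laws of the data must then be at total variation distance at least $1/2$.

A sample from a positive bag is a pair of independent bit strings, each uniform given its number of ones. These numbers have laws $U[\cdot]$ and $V[\cdot]$, in an order that depends on the process. Squared Hellinger distance is subadditive over products, and half of the bags are positive. The squared Hellinger distance between the laws of the data is thus at most $nH^2(U,V)$. Total variation distance is at most Hellinger distance, which proves the claim. $\square$

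**Lemma 2.** *For every integer $k\ge1$, there are distributions $U$ on $[\rho,1]$ and $V$ on $[0,1]$ that have equal moments up to order $k$ and satisfy $V(\{0\})=\alpha_k$.*

*Proof.* Let $z_i=\ell^{-1}(\cos(i\pi/k))$, so that $\rho=z_0<\dots<z_k=1$. For every polynomial $Q$ of degree at most $k$, Lagrange interpolation gives
$$Q(0)=\sum_iw_iQ(z_i),\qquad w_i=\prod_{j\ne i}\frac{z_j}{z_j-z_i}.$$
The sign of $w_i$ is $(-1)^i$. Hence the positive measures
$$
U=\alpha_k\sum_{i\text{ even}}w_i\delta_{z_i},\qquad V=\alpha_k\Big(\delta_0+\sum_{i\text{ odd}}|w_i|\delta_{z_i}\Big)
$$
have equal moments of orders $0,\dots,k$. Now $q_k(z_i)$ equals $\alpha_k$ for even $i$ and zero for odd $i$. Taking $Q=q_k$ shows that $U$ has mass one, and hence so does $V$. $\square$

**Theorem 2.** *If $m\le m_*$, no class with a fork is learnable from $m$ draws per bag. For $\gamma\le1/2$ and $\epsilon<\alpha\rho/2$, no number of bags gives success probability $3/4$.*

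*Proof.* Apply Lemma 2 with $k=m$, noting that $\alpha_m\ge\alpha$. Each $b_j$ has degree $m$, so $H(U,V)=0$. The common mean lies in $[\rho,1-\alpha]$, so $u(1-u)\ge\alpha\rho$. Lemma 1 completes the proof. $\square$

Ranking is no easier. Any scoring function fails to place $x_{10}$ strictly above $x_{01}$, or fails to do the reverse. Its area under the ROC curve is therefore at most $1-(\alpha\rho/2)^2$ under one of these two indistinguishable processes, with ties counted as errors.

The same threshold appears with no assumption about negative instances, if we ask only for a concept that explains the bag labels.

**Corollary 1.** *Assume only Conditions 1 and 2 and $\Pr(Y=1)\ge\epsilon$, where $0<\epsilon<1/2$. Let $\mathcal F$ have finite VC dimension and a fork. Then finitely many bags suffice to find, with probability $3/4$, an $h\in\mathcal F$ with $\operatorname{leak}(h)\le\epsilon$ and $\operatorname{miss}(h)<\alpha$ if and only if $m>m_*$.*

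*Proof.* The proof of Theorem 1 establishes both properties before it uses Condition 3. Conversely, take the processes of Theorem 2. A concept with leak below $1/2$ is negative on $x_{00}$, and hence on $x_{10}$ or $x_{01}$. Its miss rate is then at least $\alpha$ under $P_1$ or $P_2$, respectively. No output succeeds under both, although the data have the same law. $\square$

Call a pooling loss *monotone* if $a_0\ge\dots\ge a_m$ and $a_0>a_m$. Examples are the usual MI loss $a_j=\mathbb 1[j=0]$ (max pooling) and the loss $a_j=1-j/m$ obtained by giving each instance its bag's label.

**Proposition 1.** *Suppose that $\mathcal F$ has a fork and $m<\log\alpha/\log(1-\rho)$. Then for some process in $\text{MI-GEN}^*(\mathcal F,1/2,\alpha,\rho)$, every monotone pooling loss strictly prefers a wrong concept with zero leak to the target.*

*Proof.* Use $P_1$ with $U=\delta_\rho$ and $V=\alpha\delta_0+(1-\alpha)\delta_1$. On positive bags, $h_2$ has expected loss $a_m+\alpha(a_0-a_m)$. The target has expected loss at least $a_m+(1-\rho)^m(a_0-a_m)$, which is larger. $\square$

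This bound is tight. Max pooling has expected loss $(1-p)^m$, so the proof of Theorem 1 applies to it once $(1-\rho)^m<\alpha$.

## Relation to Previous Work

Blum and Kalai (1998) reduce MI learning with independent, identically distributed instances to learning with one-sided noise. Doran and Ray (2014) extend this reduction to bags as distributions. Neither reduction uses co-occurrence within a bag. Sabato and Tishby (2012) allow arbitrary dependence, but their bags are observed in full.

The closest work is that of Doran and Ray (2016). They pass from latent bags to finite ones by drawing on the order of $\rho^{-1}\log(1/\alpha)$ instances, so that all but a fraction $\alpha$ of the positive samples contain a positive instance. Corollary 1 shows that the optimal number of draws for a miss rate below $\alpha$ is instead about $\frac12\rho^{-1/2}\log(4/\alpha)$ when $\alpha$ and $\rho$ are small. To our knowledge, neither this threshold nor its trade-off against the number of bags has been studied.

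Our tools have a longer history. The Chebyshev extremal problem behind (1), the square-root saving, and an expression equivalent to $1-\alpha_k$ appear in Linial and Nisan's (1990) work on approximate inclusion–exclusion. Lemma 2 is the classical dual solution of that problem. Wu and Yang (2019) pair Chebyshev estimators with moment-matching lower bounds to estimate support size. Tian, Kong, and Valiant (2017) and Vinayak et al. (2019) use related methods for binomial mixtures. The product construction in Lemma 1 turns the scalar bound into an exact obstruction for every instance learner.

The existing estimates are too coarse to determine the number of bags, because constant factors in them become constant factors in an exponent. The upper and lower bounds of Wu and Yang differ by a factor of about six. Vinayak et al. bound the weights of a degree-$k$ Chebyshev polynomial by $(m+1)e^{k^2/m}$. Below we obtain an exponent asymptotic to $k^2/(2m)$ for $k\ll m$, and prove a matching lower bound up to $k\sim m$.

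## Trading Draws for Bags

For real $0\le k\le m$, define
$$
\Lambda(m,k)=\sup_{y\ge0}\,(ky-m\log\cosh y)=m\,I(k/m),
$$
where $I(\kappa)=\frac{1+\kappa}2\log(1+\kappa)+\frac{1-\kappa}2\log(1-\kappa)$. For $k<m$, the supremum is attained at $y=\operatorname{artanh}(k/m)$. The ratio $I(\kappa)/\kappa^2$ extends continuously to $[0,1]$, with values in $[1/2,\log2]$. Thus $\Lambda(m,k)\ge k^2/(2m)$, and changing $m$ and $k$ by factors $1+o(1)$ changes $\Lambda(m,k)$ by a factor $1+o(1)$.

We first bound the weights of a pooling loss.

**Lemma 3.** *Let $q=\sum_ja_jb_j$ have degree at most $k$, where $1\le k\le m$, and suppose $|q|\le1$ on $[0,1]$. For every integer $0\le r\le m-k$,*
$$\max_j|a_j|\le\sqrt{8m/(r+1)}\;e^{\Lambda(m-r,k)}.$$

*Proof.* The claim holds for $a_0=q(0)$ and $a_m=q(1)$. For $0<j<m$, set $p=j/m$ and $v=p(1-p)$. For $|t|<\pi$, let $s=1-p+pe^{it}$ and $z=pe^{it}/s$. Then
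$$\sum_la_lb_l(p)e^{ilt}=s^mq(z).\tag{3}$$
Define $y\ge0$ by $\cosh y=|z|+|1-z|=1/|s|$. Bernstein's inequality for the ellipse with foci $0$ and $1$ gives $|q(z)|\le e^{ky}$. Hence
$$|s^mq(z)|\le|s|^r\,e^{ky}(\cosh y)^{-(m-r)}\le|s|^re^{\Lambda(m-r,k)}.$$

We have $|s|^2=1-4v\sin^2(t/2)\le e^{-4vt^2/\pi^2}$. For $r\ge1$, the average of $|s|^r$ over $t$ is therefore at most $\sqrt{\pi/(8rv)}\le((r+1)v)^{-1/2}$. The last bound also holds for $r=0$. Extracting the $j$th Fourier coefficient in (3) gives
$$|a_j|\,b_j(p)\le((r+1)v)^{-1/2}e^{\Lambda(m-r,k)}.$$
The standard Stirling estimate $b_j(j/m)\ge(8mv)^{-1/2}$ finishes the proof. $\square$

The next lemma shows that the same exponent controls the difference between two binomial mixtures with matching moments. Its bound holds for each count separately, relative to a third mixture, which will let us square it in Hellinger distance. The kernel in the proof comes from the classical approximation theory of functions analytic in a strip (Achieser 1956).

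**Lemma 4.** *Let $U$ and $V$ be distributions on $[0,1]$ with equal moments up to order $k<m$. Let $y=\operatorname{artanh}(k/m)$, and suppose $ky\ge1$. There is a distribution $W$ on $[k^2/(4m^2),1]$ such that, for all $j$,*
$$|U[j]-V[j]|\le4(1+ky)\,e^{-\Lambda(m,k)}\,W[j].$$

*Proof.* Let $\varphi(\omega)$ be the even function that equals $\operatorname{sech}(\omega y)$ for $\omega\ge k$ and follows its tangent line at $k$ on $[0,k]$. Since sech is convex on $[1,\infty)$, the function $\varphi$ is continuous, convex on $[0,\infty)$, and tends to zero. By Pólya's criterion, $\varphi(\omega)=\int e^{i\omega t}d\Phi(t)$ for a positive measure $\Phi$ of mass
$$\varphi(0)=\operatorname{sech}(ky)\,(1+ky\tanh(ky))\le2(1+ky)e^{-ky}.$$

Substitute $p=(1-\cos\theta)/2$, and regard $U$ and $V$ as laws of $\theta\in[0,\pi]$. Define
$$g(\theta)=b_j\big((1-\cos\theta)/2\big),\qquad g_y(\theta)=\tfrac12\big(g(\theta+iy)+g(\theta-iy)\big).$$
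Passing from $g$ to $\int g_y(\theta+t)\,d\Phi(t)$ multiplies the Fourier coefficient at frequency $\omega$ by $\cosh(\omega y)\varphi(\omega)$. This multiplier is even and equals one for $|\omega|\ge k$. The two functions therefore differ by a polynomial in $p$ of degree less than $k$. By moment matching,
$$U[j]-V[j]=\iint g_y(\theta+t)\,d\Phi(t)\,d(U-V)(\theta).\tag{4}$$

For real $\theta$, we have $|1\mp\cos(\theta+iy)|=\cosh y\mp\cos\theta$, and likewise with $-y$ in place of $y$. It follows that
$$|g_y(\theta)|\le(\cosh y)^m\,b_j(p_y(\theta)),\qquad p_y(\theta)=\tfrac12(1-\cos\theta\operatorname{sech}y).$$
Let $W$ be the law of $p_y(\theta+t)$ for independent $\theta\sim(U+V)/2$ and $t\sim\Phi/\varphi(0)$. This law does not depend on $j$, and (4) gives
$$|U[j]-V[j]|\le2\varphi(0)(\cosh y)^mW[j].$$
Finally, $e^{-ky}(\cosh y)^m=e^{-\Lambda(m,k)}$, and $p_y\ge\frac12\big(1-\sqrt{1-k^2/m^2}\big)\ge k^2/(4m^2)$. $\square$

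Let $n_*$ be the least number of bags with which some algorithm achieves error $\epsilon$ with probability $3/4$ on every process in $\text{MI-GEN}^*(\mathcal F,\gamma,\alpha,\rho)$.

**Theorem 3.** *Fix $\alpha\in(0,1)$, $\gamma\in(0,1/2]$, and a class $\mathcal F$ of finite VC dimension with a fork. Let $\rho\to0$, with $m\ge m_*+1$ and $m\rho\to0$. Write $\Lambda=\Lambda(m,m_*)$, and let $\epsilon\to0$ with $\log(1/\epsilon)=o(\Lambda)$. If $\mathcal F$ is infinite, suppose also that $\log\log m=o(\Lambda)$. Then*
$$\log n_*=(2+o(1))\;m\,I(m_*/m).$$

*Proof.* Since $m_*^2\rho$ tends to a positive constant, $\Lambda\ge m_*^2/(2m)\to\infty$.

*Upper bound.* Set
$$k=\min\{m,\lceil(1+1/\Lambda)m_*\rceil\},\qquad r=\min\{m-k,\lfloor m/\Lambda\rfloor\}.$$
Then $k/m_*\to1$ and $r/m\to0$, so $\Lambda(m-r,k)=(1+o(1))\Lambda$. We claim that
$$k/m_*-1=\Omega(1/\Lambda),\qquad m/(r+1)=O(\Lambda).$$
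If $m\ge3m_*$, then eventually $k\le2m_*$ and $m-k\ge m/3$, and both claims follow from the definitions. If $m<3m_*$, then $m\le18\Lambda$. This gives the second claim, and also the first, because $k/m_*-1\ge\min\{1/m_*,1/\Lambda\}$.

Since $\alpha_k=\operatorname{sech}^2\big((k/m_*)\operatorname{artanh}\sqrt{1-\alpha}\big)$, the first claim yields $\Delta=\Omega(1/\Lambda)$. The second claim, (1), and Lemma 3 yield $A\le e^{(1+o(1))\Lambda}$. Theorem 1 now gives $\log n_*\le(2+o(1))\Lambda$.

*Lower bound.* Let $\tau=32\epsilon$, and now let $k$ be the largest integer with $\alpha_k\ge\alpha/(1-\tau)$. Then $k\le m_*<m$ and $k/m_*\to1$. With $y=\operatorname{artanh}(k/m)$, we have $ky\ge k^2/m\to\infty$. Take $U$ and $V$ from Lemma 2, and $W$ from Lemma 4. Since
$$\frac{k^2}{m^2\rho}=\frac{k^2\rho}{(m\rho)^2}\to\infty,$$
the distribution $W$ is eventually supported on $[\rho,1]$. Define
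$$
U'=(1-\tau)U+\tfrac\tau2W+\tfrac\tau2\delta_{1/2},\qquad V'=(1-\tau)V+\tfrac\tau2W+\tfrac\tau2\delta_{1/2}.
$$
Then $U'$ is supported on $[\rho,1]$, and $V'(\{0\})\ge\alpha$. By concavity, their common mean satisfies $u(1-u)\ge\int p(1-p)\,dU'\ge\tau/8>2\epsilon$.

Write $\eta=4(1+ky)e^{-\Lambda(m,k)}$. Lemma 4 gives
$$
H^2(U',V')\le\sum_j\frac{(U'[j]-V'[j])^2}{U'[j]+V'[j]}\le\sum_j\frac{\eta^2W[j]^2}{\tau W[j]}=\frac{\eta^2}\tau.
$$
By Lemma 1, $n_*\ge\tau/(4\eta^2)$.

It remains to check that $\log(1+ky)=o(\Lambda)$. If $k\le m/2$, then $ky\le2k^2/m\le4\Lambda$. Otherwise $m\le8\Lambda$ and $ky\le m\log(2m)$. Since also $\log(1/\tau)=o(\Lambda)$ and $\Lambda(m,k)=(1-o(1))\Lambda$, we conclude that $\log n_*\ge(2-o(1))\Lambda$. $\square$

The two regimes in the introduction follow from $I(1)=\log2$ and from $I(\kappa)\sim\kappa^2/2$ as $\kappa\to0$. In the second regime, $n$ bags reduce the required number of draws from order $1/\rho$ to
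$$(1+o(1))\,\frac{\operatorname{artanh}^2\sqrt{1-\alpha}}{\rho\log n}.$$
The full quadratic saving requires a number of bags exponential in $\rho^{-1/2}$.

## Learning Bag Concepts

A learner that only labels bags need not separate the fork from the spoon, since either indicates a positive bag. A greedy covering argument makes this precise, provided that test bags are available as distributions.

**Proposition 2.** *Under Conditions 1 and 2 alone, one draw from each of $\mathsf{poly}(d,\frac1\epsilon,\frac1\rho,\log\frac1\delta)$ bags suffices to find, with probability $1-\delta$, a union $g$ of concepts such that $\mathbb 1[B(g)\ge\rho/2]$ mislabels a random bag with probability at most $\epsilon$.*

*Proof.* Let $\zeta=\epsilon\rho/8$, and start with $g$ empty. As long as some concept is negative on all draws from negative bags and covers more than $\zeta n$ draws outside $g$, add it to $g$. This stops within $1/\zeta$ steps. The target is always negative on draws from negative bags, so at termination the event $\{f(x)=1,\ g(x)=0\}$ has empirical frequency at most $\zeta$. The event $\{Y=0,\ g(x)=1\}$ has frequency zero.

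Unions of at most $1/\zeta$ concepts produce at most $1+(n+1)^{d/\zeta}$ labelings. By (2), polynomially many bags ensure that the probabilities of the two events sum to at most $3\zeta$. On a mislabeled bag, one of them has conditional probability at least $\rho/2$. Markov's inequality bounds the bag error by $6\zeta/\rho<\epsilon$. $\square$

## Conclusion

We have determined exactly how many draws per bag are needed to learn instance concepts when some negative instances never occur in negative bags. The threshold is quadratically smaller than the one for monotone pooling, and it is attained by a loss that sometimes penalizes additional detections. Between the two thresholds, one entropy formula gives the exponent of the optimal number of bags. Two questions remain open: which concept classes allow this loss to be optimized efficiently, and what the threshold is for classes that have no fork.
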